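\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\tail}{\overline{\Phi}}
\DeclareMathOperator{\tr}{tr}

\title{The Ensemble Size Required to Match Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ensemble sampling replaces the posterior distribution in Thompson sampling by $M$ incrementally
trained models. Lu and Van Roy conjectured that, in an $N$-dimensional linear bandit, about
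$N\log N$ models keep its regret close to that of Thompson sampling. This paper disproves the
conjecture. With as many as $N^{2-\alpha}$ models, for any fixed $\alpha>0$, there are problems on
which Thompson sampling earns almost all of the optimal reward while ensemble sampling earns almost
none, however much its perturbations are inflated. When models are drawn without replacement the
exponent is exactly two: $\tilde O(N^2/\epsilon^2)$ models keep the per-period loss relative to
Thompson sampling below $\epsilon$. We also show that nearly linear size does suffice for a weaker
goal, that of attaining the standard regret bound of Thompson sampling up to a small per-period
error.
\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} acts in each period on a fresh draw from the posterior
distribution. Ensemble sampling \cite{lu} instead keeps $M$ models, each fit to a randomly perturbed
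prior and randomly perturbed data, and acts on one of them. It is meant to serve as a substitute for
Thompson sampling, so the basic question is how large $M$ must be for the substitution to cost
little.

For the linear bandit, Lu and Van Roy \cite{lu} stated that the regret of ensemble sampling exceeds
that of Thompson sampling, on the same problem, by at most a fraction $\epsilon$ of the reward range
per period, once $M$ is of order $|\A|/\epsilon^2$ up to logarithms. They conjectured that the
dependence on the number of actions $|\A|$ could be replaced by $N\log N$, where $N$ is the
dimension. The theorem was later withdrawn in an erratum, because its proof treats the two
algorithms as if they had collected the same data.

Later work compares ensemble sampling with regret \emph{bounds} for Thompson sampling. Qin et al.\
\cite{qin} obtain its Bayesian bound plus an error term that is small when $M$ is large relative to
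$|\A|$, and they conjecture that a size depending only on the dimension is enough. With inflated
perturbations, frequentist bounds are known for ensembles of size $|\A|\log T$ \cite{lee} and
$N\log T$ \cite{janz24,janz26}, where $T$ is the horizon. Hwang and Oh \cite{hwang} reduce the
logarithmic factor by redrawing the ensemble from time to time. In the other direction, Janz et
al.\ \cite{janz26} show that $N/2$ models can be too few. These results all point to a size nearly
linear in $N$.

We show that the answer to the original question is different. Matching the regret that Thompson
sampling actually incurs requires nearly $N^2$ models. The obstacle is exactly the difference in
data noted in the erratum. Thompson sampling can owe its success to informative actions that it
selects only about once in $N$ periods. It needs about $N$ distinct actions of this kind, and an
ensemble much smaller than $N^2$ does not propose that many. We prove a matching upper bound for
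the variant that draws models without replacement.

We then return to regret bounds, and prove for the unmodified algorithm that the linear dependence
on $|\A|$ in \cite{qin} can be replaced by a linear dependence on $N$, or more generally on the
information gain. With polynomially many actions the excess regret is $\tilde O(NT/M)$, which cannot
be improved. The proof counts spectral approximations of the design matrix where \cite{lu,qin} count
vectors of action frequencies. Such approximations originate in graph sparsification \cite{ss} and
have been used to speed up Gaussian process bandits \cite{bkb}. Here they appear only in the
analysis.

\section{Problem formulation}

We work with the linear bandit of \cite{lu}. A parameter $\theta\in\R^N$ is drawn from
$N(\mu_0,\Sigma_0)$. At each time $t=0,\ldots,T-1$, the agent selects $A_t$ from a finite set
$\A\subset\R^N$ and observes $R_{t+1}=\theta^\top A_t+W_{t+1}$, with independent noise
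$W_{t+1}\sim N(0,\sigma^2)$. We scale rewards so that $a^\top\Sigma_0a\le1$ for all $a\in\A$. After
a linear change of variables, which does not affect the algorithms below, $\Sigma_0=I$ and $\A$ lies
in the Euclidean unit ball. We call a problem \emph{standard} if, in addition, $\mu_0=0$ and
$\sigma=1$.

Let $f(x)=\max_{a\in\A}a^\top x$. The optimal mean reward is $R^*=f(\theta)$, its expectation is
$\Rbar=\E R^*$, and the range of mean rewards is $\Delta(\theta)=f(\theta)+f(-\theta)$. In a
standard problem, $\E\Delta(\theta)=2\Rbar$. The Bayesian regret of a policy $\pi$ is
\[ \Reg(T,\pi)=\sum_{t=0}^{T-1}\E\big[R^*-\theta^\top A_t\big]. \]
The posterior at time $t$ is $N(\mu_t,\Sigma_t)$, where
\[ \Sigma_t^{-1}=V_t=I+\sigma^{-2}\sum_{s<t}A_sA_s^\top,\qquad
\mu_t=\Sigma_t\Big(\mu_0+\sigma^{-2}\sum_{s<t}A_sR_{s+1}\Big). \]
Our upper bounds involve
\[ \ell=\log\big(8NMT(1+\sigma^{-2})\big),\qquad k=1+\min\{N,\log|\A|\},\qquad
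\beta=2\sqrt{k+\ell}, \]
and the information gain $\gamma$, defined as the larger of $1$ and the maximum of $\log\det V_T$
over action sequences. Note that $\gamma\le N\ell$. We write $|x|$ for the Euclidean norm and $C$
for a positive absolute constant that may change from line to line.

\section{Algorithms}

Thompson sampling, denoted $\pi^\TS$, draws $x_t\sim N(\mu_t,\Sigma_t)$ and selects an action that
maximizes $a^\top x_t$. Ties are always broken by a fixed ordering of the actions.

Ensemble sampling draws $\tilde\theta_{0,1},\ldots,\tilde\theta_{0,M}$ independently from the prior.
Model $m$ is trained on the rewards $R_{t+1}+\tilde W_{t+1,m}$, with independent perturbations
$\tilde W_{t+1,m}\sim N(0,\sigma^2)$. The update rule of \cite{lu} has the closed form
\[ \tilde\theta_{t,m}=\mu_t+\Sigma_tS_{t,m},\qquad
S_{t,m}=\tilde\theta_{0,m}-\mu_0+\sigma^{-2}\sum_{s<t}A_s\tilde W_{s+1,m}. \]
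At time $t$ the algorithm draws an index $m_t$ and maximizes $a^\top x_t$ for
$x_t=\tilde\theta_{t,m_t}$. In the original policy, $\pi^\ES$, the indices are independent and
uniform. We also consider the \emph{reshuffled} policy $\pi^\RS$, which goes through the models in a
uniformly random order and draws a new order after each pass. The models themselves are never
redrawn. Given the past, $m_t$ is uniform on a set of $M_t$ indices determined by
$m_0,\ldots,m_{t-1}$, where $M_t=M$ for $\pi^\ES$ and $M_t=M-(t\bmod M)$ for $\pi^\RS$.

Our lower bound also covers \emph{inflated} versions of both policies. These act on
\[ x_t=\mu_t+\lambda_t(\tilde\theta_{t,m_t}-\mu_t),\qquad |\lambda_t|\ge1, \]
where $\lambda_t$ is computed from past actions, past rewards and independent randomization. This
allows the scalings and random signs used in \cite{janz24,janz26}. The upper bounds concern
$\lambda_t=1$.

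\section{Analysis of the required ensemble size}

\subsection{Matching the regret of Thompson sampling}

Averaged over $\theta$, the conjecture of \cite{lu} asserts that
\begin{equation}\label{eq:conj}
\Reg(T,\pi^\ES)\le\Reg(T,\pi^\TS)+\epsilon\,\E[\Delta(\theta)]\,T
\end{equation}
whenever $M$ exceeds $N/\epsilon^2$ times a logarithmic factor. Our main result shows that this
fails.

\begin{thm}\label{thm:lower}
For each $\alpha\in(0,1/2)$ there are $c>0$ and $M_\alpha$ with the following property. Let
$M_\alpha\le M\le N^{2-\alpha}$, and let $\pi$ be $\pi^\ES$, $\pi^\RS$ or an inflated version of
either, with $M$ models. Then there are a standard problem in $\R^N$ with $\Rbar\ge1$ and a horizon
$T\le N^2$ such that
\[ \Reg(T,\pi^\TS)\le M^{-c}\,\Rbar\,T\qquad\text{and}\qquad
\Reg(T,\pi)\ge(1-M^{-c})\,\Rbar\,T. \]
\end{thm}

An agent that ignores all observations has regret $\Rbar T$. Over this horizon, then, ensemble
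sampling gains almost nothing from its data, while Thompson sampling is almost optimal. Since
$\E\Delta(\theta)=2\Rbar$, inequality \eqref{eq:conj} fails already for $\epsilon=1/4$. Since
$T\le N^2$, no power of $\log T$ can repair it. The prior is correctly specified, and the action set
is finite and does not change over time.

The appendix contains complete proofs of all results. We outline the main ideas here.

\medskip\noindent{\it Sketch of Proof.}
Let $\tau$ be a small power of $N$. The action set consists of a fine net of a sphere of radius
about $\tau/\sqrt N$ and many random vectors of constant length, which we call \emph{probes}. An
agent that knows $\theta$ earns about $\tau$ on the sphere. Actions on the sphere are so short,
however, that learning $\theta$ from them takes about $N^2/\tau^2$ periods, and we take $T$ somewhat
smaller than this. A probe supplies a constant amount of information. We choose the number of probes
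so that a draw from the prior prefers one of them with probability $q$, slightly larger than $N/T$.

Thompson sampling selects about $qT\gg N$ probes. As long as the posterior is diffuse its samples
point in different directions, so these probes are new ones, and it learns $\theta$. The initial
ensemble proposes only about $qM\ll N$ probes. It can find others only if its models move, and
information about few directions can move only few models. The process therefore dies out. To handle
the dependence between the probes and the trajectory, we delete one probe at a time.
\qed\medskip

For the reshuffled policy, the exponent in Theorem \ref{thm:lower} is the right one.

\begin{thm}\label{thm:compare}
For every problem and every $\epsilon>0$, if $M\ge C(1+\sigma^2)N^2\ell^2/\epsilon^2$, then
\[ \Reg(T,\pi^\RS)\le\Reg(T,\pi^\TS)+\epsilon T. \]
\end{thm}

Fix $\epsilon\in(0,1)$, and consider standard problems with horizons up to $N^b$, for any fixed
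$b\ge2$. By Theorems \ref{thm:lower} and \ref{thm:compare}, the size beyond which $\pi^\RS$ always
stays within $\epsilon$ per period of Thompson sampling is $N^{2+o(1)}$. For $\pi^\ES$ we do not
determine the exact exponent. The remark after the proof of Theorem \ref{thm:compare} shows that
$\tilde O(N^4/\epsilon^5)$ models give a per-period loss of at most $\epsilon(1+\E\Delta(\theta))$ on
standard problems.

\subsection{Matching the regret bound of Thompson sampling}

Up to logarithms, the usual Bayesian regret bound for Thompson sampling is
$\beta\sqrt{(1+\sigma^2)\gamma T}$ \cite{rvr}. The problems in Theorem \ref{thm:lower} are ones on
which Thompson sampling does much better than this. If only the bound is to be matched, a far
smaller ensemble will do.

\begin{thm}\label{thm:bound}
For every problem, if $\varrho=\gamma\ell^4/M\le1$, then
\[ \Reg(T,\pi^\ES)\le C\beta\sqrt{(1+\sigma^2)\gamma T}
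+C\beta T\min\big\{\varrho^{1/4},\ \beta^{10}\varrho\big\}. \]
\end{thm}

For constant $\sigma$, the corresponding error term in \cite{qin} is
$\tilde O(\beta T\sqrt{|\A|/M})$, which falls to $\epsilon\beta T$ when
$M=\tilde O(|\A|/\epsilon^2)$. The first branch of the minimum reaches the same level with
$M=\tilde O(N/\epsilon^4)$, a size that does not depend on $|\A|$ even logarithmically. The second
branch gives an excess regret of $\tilde O(\gamma T/M)$, where powers of $\log|\A|$ are now hidden.
We have not tried to optimize these powers. A Gaussian process prior on a finite set is a linear
bandit with $N\le|\A|$, so the theorem covers such priors, with an ensemble size governed by the
information gain.

\medskip\noindent{\it Sketch of Proof.}
Every possible $V_t$ lies just below a matrix $U$ from a catalog of size $\exp(\tilde O(\gamma k))$.
We add fictitious observations that raise the precision from $V_t$ to $U$. For a fixed $U$, the
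models so completed are independent posterior samples. Adaptivity enters only through the choice of
$U$, and its cost, the logarithm of the size of the catalog, is shared among $M$ models. Chaining
through finer catalogs shows that completion barely changes the predictions of most models.
\qed\medskip

The second branch has the correct dependence on $N$, $T$ and $M$.

\begin{prop}\label{prop:floor}
For all $M\ge N$ there is a problem with $N+1$ actions and $\sigma=1$ such that, for all $T$,
\[ \Reg(T,\pi^\ES)\ge\frac{NT}{CM\sqrt{\log(2M)}}. \]
\end{prop}

With polynomially many actions and $T\ge N$, it follows that $\tilde\Theta(\sqrt{NT})$ models are
necessary and sufficient for regret $\tilde O(\sqrt{NT})$. The earlier sufficient size was of order
$|\A|T/N$ \cite{qin}. The example behind Proposition \ref{prop:floor} also shows that the withdrawn
theorem of \cite{lu}, which conditions on $\theta$, is false as stated. This is why our upper bounds
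concern Bayesian regret.

\section{Conclusion}

An ensemble of nearly linear size attains the regret bound of Thompson sampling up to a small
per-period error, but it need not reproduce the performance of Thompson sampling. That requires
nearly $N^2$ models, because a smaller ensemble offers too little variety among rarely selected
actions. Inflating the perturbations does not supply this variety.

Three questions remain. We do not know whether $N^{2+o(1)}$ models suffice when indices are drawn
with replacement, whether \eqref{eq:conj} holds with $M=\tilde O(|\A|/\epsilon^2)$, or whether the
exponent $1/4$ in Theorem \ref{thm:bound} can be raised to $1/2$.

\appendix

\section{Standard facts}

Let $\tail$ be the standard normal tail function. Its hazard rate at $x\ge0$ lies between $x$ and
$x+1$. Hence, for $0\le x\le y$,
\begin{equation}\label{eq:hazard}
e^{-(y-x)(y+1)}\le\tail(y)/\tail(x)\le e^{-(y^2-x^2)/2}.
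\end{equation}

We use Gaussian concentration \cite{blm}: a $1$-Lipschitz function $F$ of a standard normal vector
satisfies $\log\E e^{\lambda(F-\E F)}\le\lambda^2/2$ for all $\lambda$. In particular
$\mathrm{Var}(F)\le1$, and each tail beyond distance $y$ from the mean has probability at most
$e^{-y^2/2}$. Suppose that $X$ is Gaussian with arbitrary mean, and that its covariance is
$\preceq I$ and has trace at least $w-1$, where $w\ge100$. Then $\E|X|\ge\sqrt{w-2}$, and so
\begin{equation}\label{eq:smallball}
\P(|X|^2<w/4)\le e^{-w/10}.
\end{equation}

We also use the self-normalized bound \cite[Theorem 1]{aps}. Let $X_s$ be vectors, and let
$\eta_{s+1}$ be standard normal given a past that includes $X_s$. Put
$Y_t=\sum_{s<t}X_s\eta_{s+1}$ and $Q_t=I+\sum_{s<t}X_sX_s^\top$. With probability at least
$1-e^{-y}$,
\begin{equation}\label{eq:selfnorm}
Y_t^\top Q_t^{-1}Y_t\le\log\det Q_t+2y\qquad\text{for all }t.
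\end{equation}

Finally, for every action sequence,
\begin{equation}\label{eq:logdet}
\tr(I-\Sigma_t)\le\log\det V_t=\sum_{s<t}\log\big(1+A_s^\top\Sigma_sA_s/\sigma^2\big).
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}

Coordinates on which all actions vanish have no effect on the algorithms. We may therefore replace
$N$ by $\lceil M^{1/(2-\alpha)}\rceil$. Taking $M_\alpha$ large, we assume that $N$ is sufficiently
large in terms of $\alpha$ and that
\[ N^{3/2}\le M\le N^2/\tau^{15},\qquad\text{where }\tau=N^{\alpha/15}. \]
We call a quantity \emph{negligible} if it decays faster than every power of $N$. Set
\[ T=\Big\lceil\frac{N^2}{\tau^7}\Big\rceil,\quad q=\frac{\tau^9}{N},\quad B=\frac{N}{\tau^5},\quad
r=\frac{\tau}{2\sqrt N},\quad p=\tail(\tau),\quad K=\Big\lceil\frac qp\Big\rceil. \]
Then $p$ is negligible, $q\le1/\tau$, $q\le Kp\le2q$ and $\log K\le\tau^2$. By \eqref{eq:hazard},
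$\tail(\tau-2/\tau)\le Cp$, and $\tail(2\tau)/p$ is negligible.

Let $\mathcal S$ be a finite set of unit vectors such that
$\max_{u\in\mathcal S}u^\top x\ge(1-\tau^{-2})|x|$ for all $x$. Let $g_1,\ldots,g_K$ be independent
$N(0,I)$ vectors, and define the probes and the action set by
\[ v_i=\frac{g_i}{2\sqrt N},\qquad \A=r\mathcal S\cup\{v_1,\ldots,v_K\}, \]
with $r\mathcal S$ listed first. The agent knows $\A$. Until the last step of the proof,
probabilities include the randomness of the probes. The probability that some $|v_i|>1$ is at most
$Ke^{-N/2}$, which is negligible.

Write $\hat x=x/|x|$, with $\hat0=0$. An agent that maximizes $a^\top x$ obeys two rules:
\begin{align}
&\text{if it selects $v_i$, then } g_i^\top\hat x\ge\tau-1/\tau; \label{eq:nec}\\
&\text{if } g_i^\top\hat x>\tau\ge\max_{j\ne i}g_j^\top\hat x,\text{ then it selects $v_i$.}
\label{eq:suff}
\end{align}
Moreover, $0\le f(\theta)\le\frac{|\theta|}{2\sqrt N}\max\{\tau,\max_ig_i^\top\hat\theta\}$. Since
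$\log K\le\tau^2$, this gives
\begin{equation}\label{eq:f2}
\E f(\theta)^2\le C\tau^2.
\end{equation}

For a fixed $i$, the \emph{reduced run} is the run of the same algorithm on $\A\setminus\{v_i\}$,
with the same $\theta$, noise and randomization. We mark its variables with primes. It is independent
of $g_i$. If $v_i$ is not selected before time $t$, the two runs agree up to and including the
computation of $x_t$.

\subsection{Thompson sampling}

Under Thompson sampling, $x_t$ has the same law as $\theta$ given the action set. It is thus
$N(0,I)$ and independent of the probes, and the same holds in a reduced run. By \eqref{eq:nec},
$\P(A_t=v_i)\le Cp$. The first lemma shows that the posterior is concentrated most of the time.

\begin{lemma}\label{le:learns}
Under Thompson sampling, $\sum_{t<T}\P(\tr\Sigma_t\ge N/\tau)\le CT(\log N)/\tau$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$. Let $F$ be the event that, in the reduced run,
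\[ \tr\Sigma_t'\ge N/\tau,\qquad \max_{j\ne i}g_j^\top\hat x_t'\le\tau,\qquad
|\hat x_t'+\hat x_s'|^2\le4-\frac1{16\tau}\ \text{ for all }s<t. \]
The second condition fails with probability at most $Kp\le2q$. Consider the third, conditioning on a
past for which the first holds. The component of $x_t'$ orthogonal to $x_s'$ is Gaussian, with
covariance $\preceq I$ of trace at least $N/\tau-1$. By \eqref{eq:smallball}, its squared length is
at least $N/(4\tau)$ except with negligible probability. The unconditional probability that
$|x_t'|^2>4N$ is also negligible. Outside these events, the angle $\omega$ between $x_t'$ and $x_s'$
has $\sin^2\omega\ge1/(16\tau)$, and $|\hat x_t'+\hat x_s'|^2=2+2\cos\omega\le4-\sin^2\omega$. The
two runs differ with probability at most $CTp$. Therefore
\[ \P(F)\ge\P(\tr\Sigma_t\ge N/\tau)-3q. \]

Now condition on a reduced run in $F$, so that $g_i$ is still standard normal. The event
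$g_i^\top\hat x_t'>\tau$ has probability $p$. For each $s<t$, \eqref{eq:hazard} gives
\[ \P\big(g_i^\top\hat x_t'>\tau,\ g_i^\top\hat x_s'\ge\tau-1/\tau\big)
\le\tail\bigg(\frac{2\tau-1/\tau}{\sqrt{4-1/(16\tau)}}\bigg)\le p\,e^{1-\tau/128}\le\frac p{4T}. \]
Given $g_i^\top\hat x_t'$, the vector $(\Sigma_t')^{1/2}g_i$ is Gaussian, with covariance $\preceq I$
of trace at least $N/\tau-1$. By \eqref{eq:smallball}, $g_i^\top\Sigma_t'g_i\ge N/(4\tau)$ with
conditional probability at least $3/4$. So, with probability at least $p/2$,
\[ g_i^\top\hat x_s'<\tau-1/\tau\ \text{ for all }s<t,\qquad g_i^\top\hat x_t'>\tau,\qquad
v_i^\top\Sigma_t'v_i\ge\frac1{16\tau}. \]
In that case the two runs agree up to time $t$ by \eqref{eq:nec}, and $A_t=v_i$ by \eqref{eq:suff}.
Summing over $i$ yields
\[ \P\Big(A_t^\top\Sigma_tA_t\ge\frac1{16\tau}\Big)\ge\frac q2\big(\P(\tr\Sigma_t\ge N/\tau)-3q\big). \]
When all $|v_i|\le1$, we have $\log\det V_T\le N\log(1+T)$. By \eqref{eq:logdet}, the event on the
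left then occurs for at most $C\tau N\log N$ values of $t$. The sum in the lemma is thus at most
$C\tau N(\log N)/q+3qT$. Since $\tau N/q\le T/\tau$ and $q\le1/\tau$, the claim follows.
\end{proof}

\begin{lemma}\label{le:ts}
Under Thompson sampling, $\frac1T\sum_{t<T}\E[R^*-\theta^\top A_t]\le C\sqrt{\tau\log N}$.
\end{lemma}

\begin{proof}
Since $\E f(x_t)=\E f(\theta)$, the regret at time $t$ is $\E[A_t^\top(x_t-\theta)]$. Actions in
$r\mathcal S$ contribute at most $r\E|x_t-\theta|\le r\sqrt{2\E\tr\Sigma_t}$. A probe is selected
with probability at most $Cq$, and $A_t^\top(x_t-\theta)\le f(x_t)+f(-\theta)$. By \eqref{eq:f2} and
the Cauchy--Schwarz inequality, probes contribute at most $C\tau\sqrt q\le C\sqrt\tau$. Lemma
\ref{le:learns} gives $\frac1T\sum_t\E\tr\Sigma_t\le CN(\log N)/\tau$, and Jensen's inequality
completes the proof.
\end{proof}

\subsection{Ensemble sampling}

We turn to the policy $\pi$. Write $z_m=\tilde\theta_{0,m}$ and
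$Y_{t,m}=\sum_{s<t}A_s\tilde W_{s+1,m}$, so that
\[ \tilde\theta_{t,m}-\mu_t=z_m-(I-\Sigma_t)z_m+\Sigma_tY_{t,m}. \]
Call model $m$ \emph{displaced} at time $t$ if
\[ |(I-\Sigma_t)z_m|+|\Sigma_tY_{t,m}|+|\mu_t|>\frac{|z_m|}{4\tau^2}. \]
If model $m_t$ is not displaced, then $|x_t/\lambda_t-z_{m_t}|\le|z_{m_t}|/(4\tau^2)$, because
$|\lambda_t|\ge1$. Hence
\begin{equation}\label{eq:undisplaced}
\hat x_t=\pm\hat z_{m_t}+w_t,\qquad |w_t|\le\frac1{2\tau^2}.
\end{equation}
Let $\zeta$ be the first time at which at least $N$ models are displaced. Let $n$ be the number of
distinct probes selected before time $\min\{\zeta,T\}$.

\begin{lemma}\label{le:few}
$\P(n>B)\le C/\tau$.
\end{lemma}

\begin{proof}
Suppose that $v_i$ is first selected at a time $t<\min\{\zeta,T\}$. Then $t<\zeta'$ and
$g_i^\top\hat x_t'\ge\tau-1/\tau$. By \eqref{eq:undisplaced}, one of the following holds in the
reduced run:
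\begin{enumerate}
\item $|g_i^\top\hat z_m|\ge\tau-2/\tau$ for some $m$;
\item for some $t<T$, model $m_t$ is not displaced and $|g_i^\top w_t'|\ge1/\tau$;
\item for some $t<\min\{\zeta',T\}$, model $m_t$ is displaced and
$g_i^\top\hat x_t'\ge\tau-1/\tau$.
\end{enumerate}
As $g_i$ is independent of the reduced run, the first event has probability at most $CMp$, and the
second at most $2T\tail(2\tau)\le p$. Fewer than $N$ models are displaced at any time $t<\zeta'$, and
they are determined before $m_t$ is drawn. The expected number of times before $\min\{\zeta',T\}$ at
which a displaced model is drawn is therefore at most
\[ \sum_{t<T}\frac N{M_t}\le N\Big(\frac TM+1\Big)(1+\log M)\le M, \]
where we used $M\ge N^{3/2}$. The third event thus has probability at most $CMp$. Summing over $i$
gives $\E n\le CMq\le CN/\tau^6=CB/\tau$. Now apply Markov's inequality.
\end{proof}

The next lemma shows that $B$ probes are too few to displace $N$ models, and too few to reveal a good
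action.

\begin{lemma}\label{le:es}
With probability at least $1-C/\tau$, we have $\theta^\top A_t\le C\sqrt{\log N}$ for all $t<T$.
\end{lemma}

\begin{proof}
Write $L_t=\log\det V_t$. We first check that the following hold together with probability at least
$1-C/\tau$:
\begin{enumerate}
\item[(a)] $n\le B$, all $|v_i|\le1$, and all $|z_m|\ge\sqrt N/2$;
\item[(b)] $\sum_{m\in J}z_mz_m^\top\preceq C(N\log N)I$ for every set $J$ of $N$ indices;
\item[(c)] $|\Sigma_tY_{t,m}|^2+|\mu_t|^2\le C(L_t+\log N)$ for all $m$ and all $t\le T$;
\item[(d)] $A_t^\top(\theta-\mu_t)\le C|A_t|\sqrt{\log N}$ for all $t<T$;
\item[(e)] whenever an action is selected for the first time, at some $t<T$, we have
$A_t^\top\mu_t\le2r|\mu_t|$.
\end{enumerate}
Item (a) follows from Lemma \ref{le:few} and \eqref{eq:smallball}. For (b), the operator norm of an
$N\times N$ standard normal matrix is $1$-Lipschitz with mean at most $2\sqrt N$, and there are at
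most $e^{2N\log N}$ sets $J$. For the first term of (c), use
$|\Sigma_tY|^2\le Y^\top\Sigma_tY$, \eqref{eq:selfnorm} and a union bound over $m$. For the second,
write $\mu_{s+1}-\mu_s=X_s\eta_{s+1}$, where $X_s=\Sigma_sA_s/(1+A_s^\top\Sigma_sA_s)^{1/2}$ and the
innovation $\eta_{s+1}$ is standard normal given the agent's information. Here
$Q_t=2I-\Sigma_t\preceq2I$ and $\log\det Q_t\le\tr(I-\Sigma_t)\le L_t$, so \eqref{eq:selfnorm}
applies again. Item (d) holds because $\theta-\mu_t\sim N(0,\Sigma_t)$ given the agent's information.
Item (e) is immediate for actions in $r\mathcal S$. If it fails for $v_i$, then
$g_i^\top\mu_t'>2\tau|\mu_t'|$ for some $t<T$. Over all $i$, this has probability at most
$KT\tail(2\tau)$, which is negligible.

Assume (a)--(e), and let $t=\min\{\zeta,T\}$. Probes contribute to $V_t$ a matrix of rank at most $B$
and norm at most $T$. The other actions contribute a matrix of trace at most $Tr^2\le B$. Hence
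\[ L_t\le B\log(1+T)+B\le CB\log N. \]
Since $\sqrt{B\log N}=o(\sqrt N/\tau^2)$, items (a) and (c) show that every model displaced at time
$t$ has $|(I-\Sigma_t)z_m|\ge\sqrt N/(16\tau^2)$. If there were a set $J$ of $N$ such models, (b) and
\eqref{eq:logdet} would give
\[ \frac{N^2}{256\,\tau^4}\le\sum_{m\in J}z_m^\top(I-\Sigma_t)z_m\le C(N\log N)L_t
\le\frac{CN^2\log^2N}{\tau^5}, \]
which is false for large $N$. So $\zeta>T$ and $L_T\le CB\log N$. By (c),
$|\mu_s|^2\le CB\log N$ for all $s\le T$. If an action $a$ is first selected at time $s<T$, then (d)
and (e) give
\[ \theta^\top a\le2r|\mu_s|+C\sqrt{\log N}\le C\sqrt{\log N}.\qedhere \]
\end{proof}

We can now finish the proof of Theorem \ref{thm:lower}. Since $(\theta^\top A_t)_+\le f(\theta)$,
Lemma \ref{le:es}, \eqref{eq:f2} and the Cauchy--Schwarz inequality show that, under $\pi$,
\[ \E\max_{t<T}(\theta^\top A_t)_+\le C\sqrt{\log N}+C\sqrt\tau. \]
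This quantity and the one in Lemma \ref{le:ts} are expectations of nonnegative variables. By Markov's
inequality, there is a realization of the probes, with all $|v_i|\le1$, for which both conditional
expectations are at most $C\sqrt{\tau\log N}$. It defines a standard problem with
\[ \Reg(T,\pi^\TS)\le CT\sqrt{\tau\log N},\qquad \Reg(T,\pi)\ge\Rbar T-CT\sqrt{\tau\log N}. \]
Finally, $\Rbar\ge r(1-\tau^{-2})\E|\theta|\ge\tau/3$. As $M\le N^2$, the theorem holds with
$c=\alpha/75$.
\qed

\section{Proofs of Theorems \ref{thm:compare} and \ref{thm:bound}}

The lemmas in this section apply to both $\pi^\ES$ and $\pi^\RS$. Fix $t<T$, and abbreviate $V=V_t$,
$\mu=\mu_t$ and $\tilde\theta=\tilde\theta_{t,m_t}$. Let $\Hist$ denote everything the agent has
observed or drawn up to the selection of $A_t$. Given $\Hist$, we have $\theta\sim N(\mu,V^{-1})$.
As in \cite{rvr}, the expected regret at time $t$ splits as
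\begin{equation}\label{eq:split}
\rho_t=\E[R^*-\theta^\top A_t]=\E\big[f(\theta)-f(\tilde\theta)\big]
+\E\big[A_t^\top(\tilde\theta-\mu)\big].
\end{equation}

\subsection{A catalog of precision matrices}

For a sufficiently large absolute constant $C_0\ge1$, let
\[ D(\delta)=C_0\min\{N^2\ell,\ \gamma k\ell^2/\delta^2\}. \]
Note that $D(\delta)$ is nonincreasing in $\delta$, while $\delta^2D(\delta)$ is nondecreasing.

\begin{lemma}\label{le:catalog}
For each $\delta\in[e^{-6\ell},1]$ there is a map $U_\delta$, defined on the possible values of $V$
and taking at most $e^{D(\delta)}$ values, such that $V\preceq U_\delta(V)\preceq(1+\delta)V$.
\end{lemma}

\begin{proof}
We have $I\preceq V\preceq e^\ell I$. For the first bound, round the entries of $V$ symmetrically to
multiples of $\delta/(2N)$ and add $(\delta/2)I$.

For the second, we sample by leverage scores, as in \cite{ss}. Let $\eta=\delta/9$ and
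$b_s=V^{-1/2}A_s/\sigma$ for $s<t$. By \eqref{eq:logdet}, $\sum_s|b_s|^2\le\gamma$. Let $X$ equal
$\gamma b_sb_s^\top/|b_s|^2$ with probability $|b_s|^2/\gamma$, and zero with the remaining
probability. Then $0\preceq X\preceq\gamma I$, $\E X=I-V^{-1}$ and $\E X^2\preceq\gamma I$. By the
matrix Bernstein inequality \cite[Theorem 1.4]{tropp}, the average of $n$ independent copies differs
from $\E X$ by more than $\eta$ in operator norm with probability at most
$2Ne^{-n\eta^2/(3\gamma)}$. This is less than one for $n=\lceil3\gamma\ell/\eta^2\rceil$. Hence there
are weights $w_j\in[0,2e^\ell]$ and unit vectors $u_j$ along actions such that
\[ (1-\eta)V\preceq I+\sum_{j=1}^nw_ju_ju_j^\top\preceq(1+\eta)V. \]
Round each weight down to a multiple of $\eta/n$. If $\log|\A|>N$, also move each $u_j$ to a fixed
net of the sphere with mesh $\eta/(4ne^\ell)$. Each of these two operations changes the sum by at
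most $\eta$ in operator norm, so the result lies between $(1-3\eta)V$ and $(1+3\eta)V$. Dividing it
by $1-3\eta$ gives $U_\delta(V)$. As $n/\eta\le e^{C\ell}$, each of the $n$ terms has at most
$e^{Ck\ell}$ possible values.
\end{proof}

\subsection{Completing the ensemble}

Fix $\delta\in[e^{-5\ell},1]$, and put $U=U_\delta(V)$ and $\iota=D(\delta)/M_t$. Note that
$\iota\ge1/M\ge e^{-\ell}$. Let $Z_0^\circ,\ldots,Z_M^\circ$ be fresh independent standard normal
vectors, and let $Z_m=(U-V)^{1/2}Z_m^\circ$. Define
\[ \bar\mu=U^{-1}\big(V\mu+(U-V)\theta+Z_0\big),\qquad \xi_m=U^{-1}(S_{t,m}+Z_m),\qquad
\xi=\xi_{m_t}. \]
The vector $(U-V)\theta+Z_0$ is a Gaussian observation of $\theta$ with precision $U-V$, and
$\bar\mu$ is the resulting posterior mean. Thus $\theta\sim N(\bar\mu,U^{-1})$ given $\Hist$ and
$\bar\mu$, and $\bar\mu-\mu\sim N(0,V^{-1}-U^{-1})$ given $\Hist$. We write $\E_G$ and $\P_G$ for
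integration over a fresh vector $G\sim N(0,U^{-1})$, with all other variables held fixed.

The next lemma lets us treat $\xi$ as if it were $G$. It combines a stopping argument with a standard
bound on selection bias (see, e.g., \cite{rz}).

\begin{lemma}\label{le:transfer}
Let $\Lambda$ be a function of $V$ that determines $U$ and takes at most $e^d$ values. For each value
$\lambda$, let $h_\lambda(\bar\mu,x)$ be a measurable function. Provided that both expectations below
are finite,
\[ \E\,h_\Lambda(\bar\mu,\xi)\le\E\log\E_Ge^{h_\Lambda(\bar\mu,G)}+d/M_t. \]
\end{lemma}

\begin{proof}
Condition on $m_0,\ldots,m_{t-1}$, which fixes the set $\mathcal I$ of $M_t$ eligible indices. Let
$S_{s,0}=\sigma^{-2}\sum_{j<s}A_jW_{j+1}$, so that
$\bar\mu=U^{-1}(\mu_0+(U-I)\theta+S_{t,0}+Z_0)$.

Fix a possible value $u$ of $U$. Let $t_u$ be the first $s<t$ with $V_{s+1}\not\preceq u$, or $t$ if
there is none. Use the filtration that contains $\theta$ and the initial models from the start. Since
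$A_s$ is chosen before the noise of period $s$ is drawn, $t_u$ is a stopping time. For the same
reason, for fixed vectors $y_0,\ldots,y_M$,
\[ \exp\bigg(\sum_{m=0}^M\Big[\mathrm i\,y_m^\top(S_{s,m}-S_{0,m})
+\tfrac12y_m^\top(V_s-I)y_m\Big]\bigg),\qquad s\le t, \]
is a bounded martingale. Set $S_m^u=S_{t_u,m}+(u-V_{t_u})^{1/2}Z_m^\circ$. Optional stopping
identifies the joint characteristic function of the vectors $S_m^u-S_{0,m}$, given $\theta$ and the
initial models: they are independent $N(0,u-I)$ vectors. Hence $S_1^u,\ldots,S_M^u$ are independent
$N(0,u)$ vectors, independent of $(\theta,S_0^u)$.

On the event $\{U=u\}$ we have $t_u=t$. On that event, therefore, $(\bar\mu,\xi_1,\ldots,\xi_M)$
coincides with a tuple whose last $M$ entries are independent $N(0,u^{-1})$ vectors, independent of
the first entry. It follows that
\[ F=\exp\sum_{m\in\mathcal I}\Big(h_\Lambda(\bar\mu,\xi_m)-\log\E_Ge^{h_\Lambda(\bar\mu,G)}\Big) \]
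satisfies $\E[F\,\mathbb I(\Lambda=\lambda)]\le1$ for each $\lambda$. So $\E F\le e^d$, and
$\E\log F\le d$ by Jensen's inequality. Since $m_t$ is uniform on $\mathcal I$ and independent of the
variables in $F$, dividing by $M_t$ gives the result.
\end{proof}

We measure errors in units of the standard deviation of each action. Let
\[ s(a)=\sqrt{a^\top U^{-1}a}\le1,\qquad \|x\|=\max_{a\in\A,\,a\ne0}\frac{|a^\top x|}{s(a)}. \]
Then $|f(x)-f(y)|\le\|x-y\|\le|U^{1/2}(x-y)|$. Let $X$ be centered Gaussian with covariance
$\preceq U^{-1}$. Then $\|X\|$ is a $1$-Lipschitz function of a standard normal vector, with mean at
most $\min\{\sqrt N,\sqrt{2\log(2|\A|)}\}\le\sqrt{2k}$. As $\beta\ge\sqrt{2k}+\sqrt{2\ell}$, for all
$y\ge0$,
\begin{equation}\label{eq:normtail}
\P(\|X\|>\beta+y)\le e^{-\ell-y^2/2},\qquad\text{and hence}\qquad
\log\E e^{(\|X\|-\beta)_+^2/4}\le e^{-\ell}.
\end{equation}

The selected model is related to its completion by the identity
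\begin{equation}\label{eq:identity}
\tilde\theta=\bar\mu+\xi+\psi-\nu,\qquad \psi=(V^{-1}-U^{-1})U\xi,\qquad
\nu=\bar\mu-\mu+V^{-1}Z_{m_t}.
\end{equation}
Given $\Hist$, the vector $\nu$ is centered Gaussian with covariance
\begin{equation}\label{eq:nu}
V^{-1}-U^{-1}+V^{-1}(U-V)V^{-1}=V^{-1}UV^{-1}-U^{-1}\preceq3\delta U^{-1},
\end{equation}
because $U^{1/2}V^{-1}U^{1/2}$ has eigenvalues in $[1,1+\delta]$. The term $\psi$ needs more care,
since $V$ depends on the models. We control it by chaining.

\begin{lemma}\label{le:chain}
$\E(\|\xi\|-\beta)_+^2\le8\iota$ and $\E(\|\psi\|-4\delta\beta)_+^2\le C\ell^2\delta^2\iota$.
\end{lemma}

\begin{proof}
For the first bound, apply Lemma \ref{le:transfer} with $\Lambda=U$ and $h=(\|x\|-\beta)_+^2/4$, and
use \eqref{eq:normtail}.

For the second, let $J=\lceil\log_2(NM)\rceil$, $\delta_j=2^{-j}\delta$ and
$U^{(j)}=U_{\delta_j}(V)$ for $0\le j\le J$. Put $U^{(J+1)}=V$. Then $\psi=\sum_{j=0}^JP_j\xi$, where
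\[ P_j=\big((U^{(j+1)})^{-1}-(U^{(j)})^{-1}\big)U. \]
Since $0\preceq V^{-1}-(U^{(j)})^{-1}\preceq\delta_jV^{-1}\preceq2\delta_jU^{-1}$, the symmetric
matrix $U^{1/2}P_jU^{-1/2}$ has operator norm at most $2\delta_j$. Thus $P_jG/(2\delta_j)$ has
covariance $\preceq U^{-1}$. For $j<J$, apply Lemma \ref{le:transfer} with
$\Lambda=(U,U^{(j)},U^{(j+1)})$ and $h=(\|P_jx\|/(2\delta_j)-\beta)_+^2/4$. By \eqref{eq:normtail}
and the monotonicity properties of $D$,
\[ \E(\|P_j\xi\|-2\delta_j\beta)_+^2\le16\delta_j^2\Big(e^{-\ell}+\frac{3D(\delta_{j+1})}{M_t}\Big)
\le C\delta^2\iota. \]
For $j=J$, Lemma \ref{le:transfer} with $\Lambda=U$ and $h=|U^{1/2}x|^2/4$ gives
$\E|U^{1/2}\xi|^2\le2N+4\iota$. Hence $\E\|P_J\xi\|^2\le4\delta_J^2(2N+4\iota)\le C\delta^2\iota$.
Since $\sum_j2\delta_j\le4\delta$ and $J+1\le C\ell$, Minkowski's inequality gives the claim.
\end{proof}

\subsection{Per-period regret}

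From here on, Lemma \ref{le:transfer} is always applied with $\Lambda=U$. We begin with the second
term of \eqref{eq:split}. Let $\chi=(\|\xi\|-\beta)_++(\|\psi\|-4\delta\beta)_+$. We have
$\tilde\theta-\mu=\xi+\psi-V^{-1}Z_{m_t}$, and $Z_{m_t}$ is centered given $\Hist$. By Lemma
\ref{le:chain},
\begin{equation}\label{eq:second}
\E\big[A_t^\top(\tilde\theta-\mu)\big]\le5\beta\,\E s(A_t)+\E[s(A_t)\chi],\qquad
\E\chi^2\le C(1+\ell\delta)^2\iota.
\end{equation}
The next two lemmas bound the first term of \eqref{eq:split} in different ways.

\begin{lemma}\label{le:slow}
$\rho_t\le5\beta\,\E s(A_t)+C\delta\beta+C(1+\ell\delta)\sqrt\iota$.
\end{lemma}

\begin{proof}
By convexity, $-f(\tilde\theta)\le f(\tilde\theta+2\nu)-2f(\tilde\theta+\nu)$. By \eqref{eq:nu}, given
$\Hist$, the covariance of $2\nu$ is dominated by that of $\nu+3\sqrt\delta\,G$. Jensen's inequality
then gives $\E f(\tilde\theta+2\nu)\le\E f(\tilde\theta+\nu+3\sqrt\delta\,G)$. Together with
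\eqref{eq:identity}, this yields
\[ -\E f(\tilde\theta)\le\E\phi(\xi)+3\E\|\psi\|,\qquad\text{where}\quad
\phi(x)=\E_Gf(\bar\mu+x+3\sqrt\delta\,G)-2f(\bar\mu+x). \]
The function $\phi$ is $3$-Lipschitz in $U^{1/2}x$. Lemma \ref{le:transfer} with
$h=\sqrt\iota\,\phi$ and Gaussian concentration give $\E\phi(\xi)\le\E\,\E_G\phi(G)+6\sqrt\iota$.
Moreover,
\[ \E_G\phi(G)=\E_Gf\big(\bar\mu+\sqrt{1+9\delta}\,G\big)-2\E_Gf(\bar\mu+G)
\le-\E_Gf(\bar\mu+G)+5\delta\beta, \]
and $\E\,\E_Gf(\bar\mu+G)=\E f(\theta)$. Therefore
$\E[f(\theta)-f(\tilde\theta)]\le5\delta\beta+6\sqrt\iota+3\E\|\psi\|$. The claim follows from Lemma
\ref{le:chain}, \eqref{eq:split} and \eqref{eq:second}, using $s(A_t)\le1$.
\end{proof}

\begin{lemma}\label{le:fast}
If $\delta=1/(16\beta^4)$, then $\rho_t\le C\beta\,\E s(A_t)+C\beta\iota$.
\end{lemma}

\begin{proof}
This $\delta$ lies in $[e^{-5\ell},1]$, and $\beta\ell\delta\le1$. Let $\eta=1/\beta\le1/2$, and
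define
\[ \Gamma=\E_G\big(f(\bar\mu+G)-f(\bar\mu)\big)_+,\qquad
\phi(x)=\min\Big\{\beta,\ \Big(\max_{a\in\A}\big[a^\top(\bar\mu+x)-\eta s(a)\big]
-f(\bar\mu)\Big)_+\Big\}. \]

We first show that the margin $\eta s(a)$ costs only a constant factor. The monotonicity used in this
step also underlies the anti-concentration bounds of \cite{cck}. Fix $y\in[0,\beta)$. For $a\ne0$,
let
\[ X_a=a^\top G/s(a),\qquad b_a=\big(f(\bar\mu)+y-a^\top\bar\mu\big)/s(a)\ge0. \]
Then $f(\bar\mu+G)-f(\bar\mu)>y$ exactly when some $X_a>b_a$, and $\phi(G)>y$ exactly when some
$X_a>b_a+\eta$. Among the actions with $b_a\le\beta$, let $F_a$ be the event that $a$ is the first
maximizer of $X_a-b_a$. Condition on the part of $G$ that is independent of $X_a$. All the $X_{a'}$
have unit variance, so each $X_a-X_{a'}$ is nondecreasing in $X_a$. Thus $F_a$ requires only that
$X_a$ exceed some threshold. By \eqref{eq:hazard},
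\[ \P_G(F_a,\,X_a>b_a+\eta)\ge\frac{\tail(b_a+\eta)}{\tail(b_a)}\,\P_G(F_a,\,X_a>b_a)
\ge e^{-2}\,\P_G(F_a,\,X_a>b_a). \]
We sum over these actions, and use \eqref{eq:normtail} for those with $b_a>\beta$, to get
\[ \P_G\big(f(\bar\mu+G)-f(\bar\mu)>y\big)\le e^2\,\P_G(\phi(G)>y)+e^{-\ell}. \]
Integrating over $y<\beta$, and using \eqref{eq:normtail} for $y\ge\beta$, gives
$\Gamma\le e^2\E_G\phi(G)+2\beta\iota$.

Next, apply Lemma \ref{le:transfer} with $h=-\phi/\beta$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we
obtain $\E\,\E_G\phi(G)\le2\E\phi(\xi)+2\beta\iota$.

To bound $\E\phi(\xi)$, consider the event that $\|\xi\|\le2\beta$, $\|\psi\|\le\eta/2$ and
$\|\nu\|\le\eta/2$. We have $4\delta\beta\le\eta/4$ and $\sqrt{3\delta}\,\beta\le\eta/2$. By Lemma
\ref{le:chain}, Markov's inequality, \eqref{eq:normtail} and \eqref{eq:nu}, the event fails with
probability at most $C\iota$. When it holds, \eqref{eq:identity} gives
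\[ \phi(\xi)\le\big(f(\tilde\theta)-f(\bar\mu)\big)_+\le\big(A_t^\top(\tilde\theta-\bar\mu)\big)_+
\le3\beta s(A_t). \]
As $\phi\le\beta$ always, the three steps combine to give
\begin{equation}\label{eq:Gamma}
\E\Gamma\le C\beta\,\E s(A_t)+C\beta\iota.
\end{equation}

Finally, let $\bar a$ maximize $a^\top\bar\mu$. Then
$\Gamma\ge\E_G(\bar a^\top G)_+=s(\bar a)/\sqrt{2\pi}$. Since
$f(\tilde\theta)\ge\bar a^\top\tilde\theta$ and $\E[f(\theta)-f(\bar\mu)]\le\E\Gamma$,
\[ \E\big[f(\theta)-f(\tilde\theta)\big]\le\E\Gamma-\E[\bar a^\top\xi]
+\E\big[s(\bar a)(\|\psi\|+\|\nu\|)\big]. \]
Lemma \ref{le:transfer} with $h=-\bar a^\top x$ gives
$-\E[\bar a^\top\xi]\le\E s(\bar a)^2/2+\iota$. The last expectation in the display is at most
\[ \E s(\bar a)+\E\big(\|\psi\|-\tfrac12\big)_++\E\big(\|\nu\|-\tfrac12\big)_+\le\E s(\bar a)+C\iota. \]
Here we used $(z-\frac12)_+\le(z-\frac14)_+^2$ with Lemma \ref{le:chain}, \eqref{eq:normtail} and
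\eqref{eq:nu}. Hence $\E[f(\theta)-f(\tilde\theta)]\le C\E\Gamma+C\iota$. The claim follows from
\eqref{eq:Gamma}, \eqref{eq:split} and \eqref{eq:second}, because
$s(A_t)\chi\le\beta s(A_t)+\chi^2/\beta$.
\end{proof}

It remains to sum over time. At each $t$ we have $s(A_t)^2\le A_t^\top\Sigma_tA_t\le1$. Also,
$z\le(1+\sigma^2)\log(1+z/\sigma^2)$ for $z\in[0,1]$. By \eqref{eq:logdet} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:widths}
\sum_{t<T}s(A_t)\le\sqrt{(1+\sigma^2)\gamma T}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Here $M_t=M$, so $\ell^2\iota\le Ck\varrho/\delta^2$. Lemma \ref{le:slow} with
$\delta=\varrho^{1/4}$ gives $\rho_t\le5\beta\E s(A_t)+C\beta\varrho^{1/4}$. Lemma \ref{le:fast}
gives $\rho_t\le C\beta\E s(A_t)+C\beta^{11}\varrho$. Sum either bound over $t$ and apply
\eqref{eq:widths}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
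Suppose first that $T\le M$. Condition on the indices $m_0,\ldots,m_{T-1}$, which are distinct. Model
$m_t$ has no influence on the actions before time $t$, so its initial value and perturbations are
independent of $\theta$ and of the actions and rewards so far. Given these,
$\tilde\theta_{t,m_t}\sim N(\mu_t,\Sigma_t)$. The policy thus coincides in law with Thompson sampling
(a similar observation appears in \cite{lee}), and the regrets are equal.

Now suppose that $T>M$. Apply Lemma \ref{le:slow} with $\delta=e^{-\ell}$ and
$\iota\le C_0N^2\ell/M_t$. Using \eqref{eq:widths}, $\beta^2\le CN\ell$ and $\gamma\le N\ell$, we
obtain
\begin{equation}\label{eq:quadratic}
\sum_{t<T}\rho_t\le CN\ell\sqrt{(1+\sigma^2)T}+CN\sqrt\ell\,\sum_{t<T}M_t^{-1/2}.
\end{equation}
The last sum is at most $2\sqrt M\lceil T/M\rceil\le4T/\sqrt M$, and $\sqrt T\le T/\sqrt M$. Hence
\[ \Reg(T,\pi^\RS)\le CN\ell T\sqrt{(1+\sigma^2)/M}\le\epsilon T. \]
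The regret of Thompson sampling is nonnegative, so the theorem follows.
\end{proof}

\noindent{\it Remark.}
Inequality \eqref{eq:quadratic} also holds for $\pi^\ES$, at every horizon. Let
$T_0=C(1+\sigma^2)N^2\ell^2/\epsilon^2$ with $\epsilon\le1$, and suppose that $M\ge T_0^2/\epsilon$.
If $T\ge T_0$, then \eqref{eq:quadratic} bounds the regret by $\epsilon T$. If $T<T_0$, then the
indices, which are independent of $\theta$, are distinct with probability at least $1-\epsilon$. On
that event the policy coincides in law with Thompson sampling. In both cases,
$\Reg(T,\pi^\ES)\le\Reg(T,\pi^\TS)+\epsilon(1+\E\Delta(\theta))T$.

\section{Proof of Proposition \ref{prop:floor}}

Let $\A$ consist of $0$ and the coordinate vectors $e_1,\ldots,e_N$. Let the coordinates of $\theta$
be independent $N(-b,1)$ variables, where $\tail(b)=1/(2M)$. Then $0\le b\le\sqrt{2\log M}$.

The $i$th coordinates of the models do not change until $e_i$ is selected. If all $M$ of them are
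initially negative, then $e_i$ is never selected. This event is independent of $\theta$ and has
probability $(1-1/(2M))^M\ge1/2$. If, in addition, $\theta_i$ is the only positive coordinate of
$\theta$, then the regret is at least $\theta_i$ in every period. The other coordinates are all
negative with probability at least $1/2$. By \eqref{eq:hazard}, with $\eta=1/(b+2)$,
\[ \E(\theta_i)_+\ge\eta\,\tail(b+\eta)\ge\frac1{2eM(b+2)}. \]
The events just described are disjoint for different $i$, so
$\Reg(T,\pi^\ES)\ge NT/(8eM(b+2))$.
\qed

\medskip\noindent{\it Remark.}
Take $N=1$, $T=M^3$ and $\epsilon=1/4$ in this example. For large $M$, the condition on the ensemble
size in \cite[Theorem 3]{lu} is met. Given any $\theta>0$, we have $\Delta(\theta)=\theta$, and
ensemble sampling has conditional regret at least $\theta T/2$. That theorem would then force
Thompson sampling to have conditional regret at least $\theta T/4$. Its Bayesian regret would be at
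least $M^2/(C\sqrt{\log M})$, contradicting the bound $\tilde O(\sqrt T)=\tilde O(M^{3/2})$ of
\cite{rvr}.

\end{document}
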